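# How Many Subjects Does Image-on-Scalar Regression Need? A log log V Threshold under Balanced Multiscale Gaussian Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuroimaging studies record many voxels on few subjects, and image-on-scalar methods rely on the voxels to compensate. When the noise and the individual effects are spatially heterogeneous, their covariance can have more unknown parameters than there are voxels. We determine how many subjects are needed to do as well as if it were known.

Our model is Gaussian. Individual effects are sums of independent random effects on a known nested parcellation, and every parcel and voxel has its own unknown variance. We assume that the three most precisely measured sub-parcels of each parcel have precisions within a known constant factor.

On a complete quadtree or octree with $V$ voxels, order $\log\log V$ subjects beyond the number of covariates suffice to attain the known-covariance risk up to a constant. This holds, in precision-weighted loss, for every correctly specified linear model of the main effect, whatever its dimension. The order is necessary: with $M$ subjects, every estimator of a constant effect loses a worst-case factor of order at least $V^{\exp(-CM)}$. For penalized selection from arbitrary countable families of neural networks, order $\log V$ subjects are necessary and sufficient for the known-covariance oracle inequality.

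## 1 Introduction

Image-on-scalar regression relates a brain image to covariates such as age or cognitive ability. Each image is the sum of main effects, an individual effect and measurement noise. A study may have hundreds of thousands of voxels and only tens of subjects.

Zhang, Li, Sripada and Kang [16] proposed to treat the voxels as the sample. They fit the coefficient functions with neural networks and weight the voxels by inverse residual variances. In their error bounds, the number of subjects $M$ stays fixed while the number of voxels $V$ grows.

This raises the question of how far resolution can replace subjects. The information in an image depends on the covariance of the individual effects and the noise. To extract it, one must know which voxels and regions are reliable. If reliability changes with location and scale, new voxels bring new unknown variances, and each variance is seen through only $M$ replicates. The errors also interact, because a poor weighting of small regions distorts the assessment of the larger regions containing them.

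**Main contribution.** We answer the question for Gaussian multiscale individual effects on a known nested parcellation with bounded branching. The variance components need no smoothness and no bound on their range, but must satisfy a balance condition (Definition 1). On complete quadtrees and octrees, with a fixed number of covariates, we prove the following.

1. *No fixed number of subjects is enough for efficiency.* Even for a constant effect, every method loses a power of $V$ against the known-covariance estimator in the worst case.
2. *Order $\log\log V$ subjects are necessary and sufficient for linear models.* One covariance estimator, computed in linear time, gives the known-covariance precision-weighted risk up to a constant in every correctly specified linear model.
3. *Order $\log V$ subjects are necessary and sufficient for general network classes.* The target here is the known-covariance oracle inequality for penalized selection from a countable family.

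## 2 Related work

Spatially varying coefficient models with random individual effects were developed in [18], and wavelet models with location- and scale-specific variances in [12]. The neural network approach of [16, 17] treats individual effects as fixed functions, and [17] assumes a piecewise smooth noise variance. These papers do not determine how many subjects are needed to match the known-covariance estimator. Classical results on estimated weights also assume a smooth variance function [3].

Without individual effects, estimating a constant effect is the common mean problem of Neyman and Scott [14]. For spherical Gaussian vectors with unknown variances, [5] nearly attains the known-variance rate with logarithmically many coordinates. Two coordinates suffice up to logarithmic factors [7]. Both benchmarks omit the most precise observation. For recent results with one coordinate, see [9]. That literature concerns a tree of depth one. Our lower bound shows that no constant number of replicates suffices when the depth grows.

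Our covariance model is the Brownian motion tree model [8], a special case of the multiscale models of [6]. The closest earlier method is that of Mossel, Roch and Sly [11]. They recover a Gaussian latent tree, with edge lengths in a fixed interval in the Kesten–Stigum regime, from $O(\log^2V)$ samples. They estimate hidden states recursively, using fresh samples at each level. We borrow the recursion, but our tree is known and our target is efficiency. We also have far fewer samples than levels, so each sample must be reused at every level. Polylogarithmic sample sizes for precision estimation under ellipticity assumptions are obtained in [4], and likelihood estimation on Brownian motion trees from one sample is studied in [10].

Several proof ideas come from elsewhere. Lemma S1 is standard tree algebra [8]. Lemma S2 is a Bellman function argument in the style of [13]. Lemmas S5 and S6 use error correction by redundancy, as in [15]. The penalized risk argument is Barron's [2].

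## 3 Method

### 3.1 Image-on-scalar regression

For subjects $m=1,\dots,M$ and voxels $d_1,\dots,d_V$, we observe
$$y_m(d_v)=x_m^\top\beta^*(d_v)+\alpha_m^*(d_v)+\epsilon_m^*(d_v).\tag{1}$$
The design $X=(x_1,\dots,x_M)^\top\in\mathbb R^{M\times Q}$ is fixed and has rank $Q$. Unrestricted fixed functions $\alpha_m^*$ would leave $\beta^*$ unidentified, so we take them to be random, as in [18].

A *nested parcellation* is a rooted tree of voxel sets, called parcels. The root $\mathcal D$ is the whole image, and the leaves are single voxels. Every other parcel, including the root, is called *inner* and is partitioned into between $3$ and $b$ children. Let $L\ge2$ be the number of levels. A complete $b$-ary tree has $L=1+\log_bV$.

Each parcel $J$ has an unknown variance $\tau_J\ge0$, with $\tau_v>0$ for voxels. With independent standard normal variables $\xi_{mJ}$, we assume
$$\alpha_m^*(d_v)=\sum_{\text{inner }J\ni v}\sqrt{\tau_J}\,\xi_{mJ},\qquad \epsilon_m^*(d_v)=\sqrt{\tau_v}\,\xi_{mv}.\tag{2}$$
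Writing $1_J$ for the indicator vector of $J$, each image has covariance $\Sigma=\sum_J\tau_J1_J1_J^\top$. Put $\Omega=\Sigma^{-1}$ and $\|h\|_\Omega^2=h^\top\Omega h$.

The *precision* $p_I$ of a parcel is defined by
$$\frac1{p_I}=\tau_I+\frac1{p_I^\circ},\qquad p_I^\circ=\sum_{J\text{ child of }I}p_J,\tag{3}$$
with $p_v^\circ=\infty$ for voxels. Thus $1/p_I$ is the smallest variance of a weighted average over $I$, once the effects of larger parcels are removed.

### 3.2 Regression with estimated multiscale weights

Let $Y$ be the $M\times V$ data matrix. We consider one covariate $q$ at a time, and from now on $\beta^*\in\mathbb R^V$ denotes its coefficient image. Its voxelwise least squares estimate satisfies
$$\tilde\beta\sim N(\beta^*,\nu\Sigma),\qquad \nu=[(X^\top X)^{-1}]_{qq}.$$

Let $n=M-Q$, and let the columns of $O\in\mathbb R^{M\times n}$ be an orthonormal basis of the orthogonal complement of the column space of $X$. The columns $Z_v$ of $O^\top Y$ are independent of $\tilde\beta$, and
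$$Z_v=\sum_{J\ni v}\sqrt{\tau_J}\,\xi_J,\qquad \xi_J\sim N(0,I_n)\text{ independent}.$$
On $\mathbb R^n$ we use $\langle z,z'\rangle=n^{-1}\sum_iz_iz_i'$ and $|z|^2=\langle z,z\rangle$.

**Estimation.** Algorithm 1 produces $\hat\Sigma$, and we put $\hat\Omega=\hat\Sigma^{-1}$. For a linear model $\mathcal H\subseteq\mathbb R^V$, such as a spline space or a network with fixed hidden layers, let
$$\hat\beta_{\mathcal H}=\arg\min_{h\in\mathcal H}\|\tilde\beta-h\|_{\hat\Omega}^2.\tag{4}$$
The *oracle* $\beta^{\rm or}_{\mathcal H}$ uses $\Omega$ in place of $\hat\Omega$. If $\beta^*\in\mathcal H$ and $D=\dim\mathcal H$, then $\mathbb E\|\beta^{\rm or}_{\mathcal H}-\beta^*\|_\Omega^2=\nu D$.

Next let $\mathcal N\subset\mathbb R^V$ be countable, with code lengths satisfying $\sum_{f\in\mathcal N}e^{-\ell(f)}\le1$. The main example is the set of deep networks of all architectures with discretized weights. Let
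$$\hat\beta_{\mathcal N}=\arg\min_{f\in\mathcal N}\big\{\|\tilde\beta-f\|^2_{\hat\Omega}+8\lambda\nu\,\ell(f)\big\},\tag{5}$$
where $\lambda=(10\Lambda)^3$ and $\Lambda$ is the tuning constant of the algorithm.

**Algorithm.** Each parcel passes a summary $\hat\theta\in\mathbb R^n$ and a claimed precision to its parent. The parent lowers the claim only if comparison with the siblings contradicts it. For fixed $b$, the cost is $O(nV)$.

> **Algorithm 1: Recursive precision capping**
>
> 1. For each voxel, set $\hat\theta_v=Z_v$ and $\hat p_v^\circ=\infty$.
> 2. Visit the inner parcels $I$, children before parents.
>    - For each child $J$, let $\delta_J=\min_K|\hat\theta_J-\hat\theta_K|^2$, over the siblings $K\ne J$.
>    - Let $K,K'$ be the two siblings of $J$ whose summaries are closest to each other. Let $\hat a_J$ be $\langle\hat\theta_J-\hat\theta_K,\hat\theta_J-\hat\theta_{K'}\rangle$, clipped to $[\delta_J/\Lambda,\,2\delta_J]$.
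>    - Set $k_J=1$ if $\delta_J$ is at most $\Lambda$ times the smallest $\delta$ among the children of $I$. Otherwise set $k_J=1.2$.
>    - Set $\hat p_J=\min(\hat p_J^\circ,\,k_J/\hat a_J)$.
>    - Set $\hat p_I^\circ=\sum_J\hat p_J$ and $\hat\theta_I=\sum_J\hat p_J\hat\theta_J/\hat p_I^\circ$.
> 3. At the root, set $\hat p_{\mathcal D}=\min(\hat p^\circ_{\mathcal D},|\hat\theta_{\mathcal D}|^{-2})$.
> 4. Return $\hat\tau_J=1/\hat p_J-1/\hat p_J^\circ$ and $\hat\Sigma=\sum_J\hat\tau_J1_J1_J^\top$.

### 3.3 Theoretical Properties

Theorems 1 and 2 give the upper and lower bounds for linear models. Theorems 3 and 4 give them for networks, and Corollary 5 states the two thresholds. All proofs are in the Supplementary Materials.

**Definition 1.** The three children of an inner parcel with the largest precisions are its *leading* children, with ties broken in a fixed way. The variance components are *$\kappa$-balanced* if, in every inner parcel, the precisions of the leading children differ by a factor of at most $\kappa$.

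The other children may be arbitrarily noisy. On a complete tree, balance holds whenever corresponding variance components in sibling subtrees differ by a factor of at most $\kappa$. This allows any dependence of the variances on scale, and noise levels that vary across the image by a power of $V$.

In Theorems 1 and 3, $\Lambda=\Lambda(b,\kappa)$ is the constant in (S3). Positive constants $C,c$ depend only on $b$ and $\kappa$.

**Theorem 1.** Assume (1)–(2) with $\kappa$-balanced variance components, and let $n\ge C\log L$. For every linear model $\mathcal H$ of dimension $D$ and every $\beta^*\in\mathcal H$, the estimator (4) is unbiased and
$$\mathbb E\|\hat\beta_{\mathcal H}-\beta^*\|_\Omega^2\le C\,\nu D.$$
Moreover,
$$\operatorname{Cov}(\hat\beta_{\mathcal H})\preceq C(1+De^{-cn})\operatorname{Cov}(\beta_{\mathcal H}^{\rm or}).$$

**Remark.** The first bound places no restriction on $D$. If also $n\ge C\log D$, the second gives the oracle risk, up to a constant, for every quadratic loss, including the usual mean squared error.

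The next result shows that the required number of subjects must grow, even to find the sign of a constant effect.

**Theorem 2.** Take a complete $b$-ary tree with $b\ge4$, let $Q=1$, and let $M\ge1$ be arbitrary. There is a finite family of $1$-balanced variance components, all with unit noise variances and the same $p_{\mathcal D}$, with the following property. Let $\beta^*\equiv\gamma$, so that the oracle estimate of $\gamma$ has variance $\nu/p_{\mathcal D}$, and let
$$\gamma^2=\tfrac18\,V^{\exp(-CM)}\,\nu/p_{\mathcal D}.$$
Every estimator $\hat\gamma$ fails to find the sign of $\gamma$ with probability at least $1/4$, for some sign and some member of the family. For that choice,
$$\mathbb E(\hat\gamma-\gamma)^2\ge\tfrac1{32}\,V^{\exp(-CM)}\,\nu/p_{\mathcal D}.$$

With logarithmically many subjects, the estimated covariance is accurate in all directions at once.

**Theorem 3.** Assume (1)–(2) with $\kappa$-balanced variance components, and let $n\ge C\log V$. Then $\lambda^{-1}\Sigma\preceq\hat\Sigma\preceq\lambda\Sigma$ with probability at least $1-e^{-cn}$. For every $\beta^*\in\mathbb R^V$ and $t>0$, with probability at least $1-e^{-cn}-e^{-t}$,
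$$\|\hat\beta_{\mathcal N}-\beta^*\|_\Omega^2\le C\min_{f\in\mathcal N}\big\{\|f-\beta^*\|_\Omega^2+\nu(\ell(f)+t)\big\}.\tag{6}$$

**Theorem 4.** Take complete $b$-ary trees with fixed $b\ge4$. Let $Q=1$, fix $A\ge1$, and let $M=o(\log V)$. There are a class $\mathcal N$ of at most $V$ ReLU networks of bounded size and a family of $2$-balanced variance components such that every estimator satisfies
$$\min_{\beta^*\in\mathcal N,\ \tau}\ \Pr\big(\|\hat\beta-\beta^*\|_\Omega^2\le A\nu\log V\big)\to0\qquad(V\to\infty).$$

**Corollary 5.** Assume (1)–(2) on complete $b$-ary trees, with $b\ge4$, $Q=1$, fixed $\kappa\ge2$ and $V$ large. Uniformly over $\kappa$-balanced variance components:

- The oracle risk $\nu D$ is attainable up to a constant in every correctly specified linear model when $M\ge C\log\log V$. When $M\le c\log\log V$, the worst-case risk ratio of every estimator is at least $e^{\sqrt{\log V}}/32$.
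- Inequality (6) is attainable for every countable class when $M\ge C\log V$. When $M=o(\log V)$, no estimator attains it for every class with any fixed constant and with probability bounded away from zero.

## 4 Discussion

In this model, resolution cannot entirely replace subjects, but the number of subjects needed grows very slowly. The proof of Theorem 2 explains the rate. A parcel with an inflated variance can hide among $e^{O(M)}$ ordinary parcels, which costs a fraction $e^{-O(M)}$ of the information. Repeating this across scales compounds the loss, unless $M$ is at least of the order of the logarithm of the number of levels.

The results have limits. The upper bounds use Gaussianity, a known tree and balance. Balance lets the variance of a parcel be measured against its siblings, and we do not know whether Theorem 1 holds without it. The constants are large and not optimized, and we report no experiments.

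## Broader Impact

These results concern the cost of not knowing the covariance. They do not imply that small studies have adequate power, since the oracle itself may be imprecise. They should not be used as sample size recommendations.

---

# Supplementary Materials

Section S1 bounds the discrepancy between $\hat\Sigma$ and $\Sigma$ in terms of the parcels whose precision is badly estimated. Sections S2 and S3 show that each parcel is badly estimated with exponentially small probability. When $n\ll\log V$, we cannot exclude such parcels by a union bound, so Section S4 shows that they receive little weight. Sections S5–S7 prove the theorems.

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Since $n\ge C\log L$ with $C$ large, constants and fixed powers of $L$ can be absorbed into $e^{-cn}$ by decreasing $c$.

## S1 Comparing two tree covariances

Let $\pi(J)$ be the parent of $J$, and put $w_J=p_J/p^\circ_{\pi(J)}$. Define probability vectors by $u_v=1_v$ and $u_I=\sum_{J\text{ child of }I}w_Ju_J$. Write
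$$u_J(K)=1_K^\top u_J,\qquad \Sigma_J=\sum_{K\subseteq J}\tau_K1_K1_K^\top.$$
The numbers $\hat\tau_J\ge0$ and $\hat p_J$ also satisfy (3). Hence these definitions and the next lemma also apply with hats.

**Lemma S1.**

(a) $\Sigma_Ju_J=1_J/p_J$, $\ 1_J1_J^\top/p_J\preceq\Sigma_J$, and $\sum_J\Sigma_J\preceq L\Sigma$.

(b) $u_J(K)\le p_K/p_J$ for $K\subseteq J$.

(c) With $h_J=u_J^\top h$ and $h_{\pi(\mathcal D)}=0$, we have $\Omega h=\sum_Jp_J(h_J-h_{\pi(J)})u_J$.

*Proof.* (a) By induction,
$$\Sigma_Iu_I=\tau_I1_I+\sum_Jw_J1_J/p_J=1_I/p_I.$$
Cauchy–Schwarz then gives $(1_J^\top f)^2/p_J^2=(u_J^\top\Sigma_Jf)^2\le f^\top\Sigma_Jf/p_J$. The last claim holds because each parcel lies in at most $L$ parcels.

(b) Multiply the bounds $w_K\le p_K/p_{\pi(K)}$ along the path from $K$ to $J$.

(c) By (a), $\Sigma u_J=1_J/p_J+\sum_{K\supsetneq J}\tau_K1_K$. The coefficients in (c) sum to zero over the children of each parcel. So $\Sigma$ maps the right side of (c) to $\sum_J(h_J-h_{\pi(J)})1_J=h$. ∎

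Put $\rho_J=\hat p_J/p_J$ and $A_3=5\Lambda$, so that $\lambda=8A_3^3$. Call $J$ *clean* if $\rho\in[1/A_3,A_3]$ at $J$ and at all its children. Let
$$W_J=4A_3^3(1+1/\rho_J)\,\mathbf 1\{J\text{ is not clean}\},\qquad R=\sum_JW_J1_J1_J^\top/p_J.$$

**Lemma S2.** $\hat\Sigma\preceq\lambda\Sigma+R$ and $\Sigma\preceq\lambda\hat\Sigma+R$.

*Proof.* The matrix $R$ is unchanged when $p$ and $\hat p$ are exchanged, so it suffices to prove the first bound. Let
$$r_J=p_J\,\frac{2A_3-\min(\rho_J,A_3)}{4A_3^4},$$
and let $r_J^\circ$ be the sum of $r$ over the children of $J$, with $r_v^\circ=\infty$. We claim
$$\hat\tau_J-\lambda\tau_J\le1/r_J^\circ-1/r_J+W_J/p_J.\tag{S1}$$
If $J$ is not clean, this follows from $\hat\tau_J\le1/\hat p_J$ and $1/r_J\le4A_3^3/p_J$.

Suppose $J$ is clean. Consider $\Gamma(s,t)=4A_3^4/(2A_3/s-1/t)$ on the convex cone where $\rho=s/t\in[1/A_3,A_3]$, with $\Gamma(0,0)=0$. On this cone,
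$$\partial_s\Gamma=\frac{8A_3^5}{(2A_3-\rho)^2}\le\lambda,\qquad \partial_t\Gamma=-\frac{4A_3^4\rho^2}{(2A_3-\rho)^2}\le-1.$$
The points $(1/p_J^\circ,1/\hat p_J^\circ)$ and $(1/p_J,1/\hat p_J)$ lie in the cone and differ by $(\tau_J,\hat\tau_J)$. The values of $\Gamma$ there are $1/r_J^\circ$ and $1/r_J$. Integrating along the segment gives (S1).

Now multiply (S1) by $(1_J^\top f)^2$ and sum over $J$. By Cauchy–Schwarz,
$$(1_I^\top f)^2/r_I^\circ\le\sum_{J\text{ child of }I}(1_J^\top f)^2/r_J,$$
so the terms involving $r$ have a nonpositive sum. ∎

## S2 The algorithm at one parcel

Let $\theta_J=\sum_{K\supseteq J}\sqrt{\tau_K}\xi_K$, and define
$$E_J^\circ=\hat\theta_J-\theta_J,\qquad E_J=E_J^\circ+\sqrt{\tau_J}\xi_J,\qquad a_J^\circ=|E_J^\circ|^2,\qquad a_J=|E_J|^2.$$
For children $J,K$ of $I$ we have $\hat\theta_J-\hat\theta_K=E_J-E_K$. Also $E_I^\circ=\sum_J\hat w_JE_J$.

**Symmetry.** Let $\mathcal F_J$ be generated by the inner products among $(\xi_K)_{K\subseteq J}$, and $\mathcal F_J^\circ$ by those among $(\xi_K)_{K\subsetneq J}$. Step 2 of the algorithm commutes with translations and rotations of $\mathbb R^n$. This has three consequences.

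- The variables $\hat p_J^\circ$, $a_J^\circ$ and $\hat p_K$ for $K\subsetneq J$ are $\mathcal F_J^\circ$-measurable, and $a_J$ is $\mathcal F_J$-measurable.
- The σ-fields $\mathcal F_J$ of siblings are independent.
- The directions of the siblings' errors $E_J$ are independent, uniform, and independent of these σ-fields.

Anderson's inequality [1] states that shifting a centred Gaussian vector cannot increase the probability of a centred ball. It gives
$$\Pr(p_Ja_J\le t)\le\Pr(\chi_n^2\le nt).\tag{S2}$$
To see this, remove the effects of the parcels strictly containing $J$. By Lemma S1(a), the $u_J$-average of the $Z_v$ is then $N(0,I_n/p_J)$ and independent of all differences $Z_v-Z_{v'}$ within $J$. The vector $E_J$ equals this average plus a function of those differences.

**Constants and events.** Fix
$$g=1/4000,\qquad A_1=2\cdot10^5,\qquad A_2=27b^2\kappa A_1,\qquad \Lambda=200b^2\kappa A_2.\tag{S3}$$
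Then take $\omega>0$ small in terms of $b$ and $\kappa$. In expressions of the form $C\omega$, the constant $C$ does not depend on $\omega$.

For an inner parcel $I$, consider the angles between the errors $E_J$ of its children. Let $\mathcal A_I$ be the event that all their cosines are at most $\omega$ in absolute value. Let $\Theta_I$ be the largest of their inverse squared sines.

Each cosine is symmetric and sub-Gaussian with variance proxy $1/n$, so $\Pr(\mathcal A_I^c)\le Ce^{-cn}$. Each squared sine is $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Thus $\Theta_I$, like $n/\chi^2_n$, has a bounded $k$th moment once $n\ge C_k$.

Define
$$U_J=p_J(1/\hat p_J^\circ+a_J),$$
which is $\mathcal F_J$-measurable. For a voxel, $U_v=|\xi_v|^2$. For an inner parcel,
$$U_I\le2p_I^\circ(1/\hat p_I^\circ+a_I^\circ)+2|\xi_I|^2.\tag{S4}$$

Let $m_I$ be the median of $U$ over the leading children of $I$. Let $a_{(3)}$ be the third smallest $a_J$ among all its children. Call $I$ *regular* if $\mathcal A_I$ holds and every child has $U_J\le A_2$ and $p_Ja_J\ge1/2$.

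**Lemma S3.** Let $J$ range over the children of $I$.

(a) Always $\hat p_Ja_J\le1.2\Lambda\Theta_I$. If two leading children have $U\le m$, each of them has $\hat p_J\ge p_I^\circ/(8b\kappa m)$.

(b) On $\mathcal A_I$, every child with $a_J\ge4a_{(3)}/\Lambda$ satisfies
$$|\hat a_J/a_J-1|\le C\omega\sqrt{a_{(3)}/a_J}\le0.01.$$
In particular, $\hat p_Ja_J\le1.25$.

(c) Always $U_I\le26b^2\kappa\Lambda\Theta_Im_I+2|\xi_I|^2$. On $\mathcal A_I$, the factor $\Lambda\Theta_I$ can be dropped.

(d) If $I$ is regular, then (b) applies to every child, and $\hat p_I^\circ a_I^\circ\le1.05$.

*Proof.* (a) The first claim follows from $\hat a_J\ge\delta_J/\Lambda\ge a_J/(\Lambda\Theta_I)$.

Leading children have $p_J\ge p_I^\circ/(b\kappa)$. So the two given children have $1/\hat p_J^\circ+a_J\le\mu$, where $\mu=b\kappa m/p_I^\circ$. Hence $\hat a_J\le2\delta_J\le8\mu$ and $\hat p_J\ge1/(8\mu)$.

(b) On $\mathcal A_I$, each $|E_J-E_K|^2$ lies within a factor $1\pm\omega$ of $a_J+a_K$. The child $J$ has two siblings with $a\le a_{(3)}$, so its reference pair satisfies $a_K+a_{K'}\le3a_{(3)}$. Therefore
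$$\big|\langle E_J-E_K,E_J-E_{K'}\rangle-a_J\big|\le3\omega\big(\sqrt{a_Ja_{(3)}}+a_{(3)}\big).$$
This gives the stated accuracy before clipping. Clipping has no effect, because
$$(1-\omega)a_J\le\delta_J\le(1+\omega)(1+\Lambda/4)a_J.$$

(c) Take $m=m_I$ in (a), so that $1/\hat p_I^\circ\le8\mu$. By convexity, $a_I^\circ\le\sum_J\hat p_Ja_J/\hat p_I^\circ$. By (a), this is at most $10b\Lambda\Theta_I\mu$.

On $\mathcal A_I$, the children with $a_J\ge a_{(3)}$ contribute at most $10b\mu$, by (b). The other children have $a_J\le\mu$ and together contribute at most $\mu$. In both cases, apply (S4).

(d) Regularity gives $a_J\ge1/(2p_I^\circ)$ and $a_{(3)}\le b\kappa A_2/p_I^\circ$. So (b) applies to every child.

A child with $k_J=1.2$ has $\delta_J\ge(1-\omega)\Lambda/p_I^\circ$. Hence $a_J\ge\Lambda/(2p_I^\circ)$ and $\hat p_J\le2.5p_I^\circ/\Lambda$. By (a), such children have total weight at most $20b^2\kappa A_2/\Lambda=0.1$. It follows that
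$$\hat p_I^\circ a_I^\circ\le(1+b\omega)\sum_J\hat w_J\,\hat p_Ja_J\le(1+b\omega)\frac{1.02}{0.99}\le1.05.\qquad∎$$

## S3 Errors do not compound across levels

Lemma S3(c) loses a constant factor at each level. To prevent this loss from accumulating, we track
$$G_I=\big\{\tfrac32\hat p_I^\circ-(\hat p_I^\circ)^2a_I^\circ\big\}/p_I^\circ,$$
with $G_v=g$ for voxels. For inner $I$, the numerator is at most $\frac32\hat p_I^\circ$ and at most $9/(16a_I^\circ)$. So (S4) gives
$$G_I\ge g/8\ \text{ and }\ |\xi_I|^2\le1.1\quad\Longrightarrow\quad U_I\le A_1.\tag{S5}$$

Call a child $J$ of $I$ *remote* if $a_J>4\Lambda a_{(3)}$. Define
$$\tilde p_J=\begin{cases}\min(\hat p_J^\circ,\,1.2/a_J)&\text{if $J$ is remote},\\ \min(\hat p_J^\circ,\,1.25/a_J)&\text{otherwise}.\end{cases}$$
These weights do not depend on the directions of the $E_J$. Define two fluctuation terms:
$$\zeta_I^\circ=-\frac1{p_I^\circ}\sum_{J\ne K}\tilde p_J\tilde p_K\langle E_J,E_K\rangle\cdot\mathbf 1\{\text{all children have }p_Ja_J\ge\tfrac12\},$$
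$$\zeta_J=-\frac{2(\hat p_J^\circ)^2\sqrt{\tau_J}}{p_J}\langle E_J^\circ,\xi_J\rangle\cdot\mathbf 1\{\hat p_J^\circ\le p_J/3,\ \hat p_J^\circ a_J^\circ\le1.05,\ |\xi_J|^2\le1.1\}.$$
Both are zero for voxels.

**Lemma S4.** Suppose $I$ and all its inner children are regular. Suppose also that every child has $|\xi_J|^2\le1.1$ and $|\zeta_J|\le g$. Then $G_J>0$ for every child, and
$$G_I\ge\zeta_I^\circ+\sum_Jw_J\big\{\min(G_J,g)+\zeta_J\big\}.$$

*Proof.* By Lemma S3(d), inner children satisfy
$$p_J^\circ G_J\ge0.45\,\hat p_J^\circ>0.\tag{S6}$$

*Step 1: replace $\hat p$ by $\tilde p$.* Let $F(t)=\frac32\sum_Jt_J-|\sum_Jt_JE_J|^2$, so that $F(\hat p)=p_I^\circ G_I$. On the segment between $\tilde p$ and $\hat p$, every child has $t_Ka_K\le1.25$ and $a_K\ge4a_{(3)}/\Lambda$. Hence
$$\big|\partial_JF-(\tfrac32-2t_Ja_J)\big|\le C\omega\sqrt{a_J/a_{(3)}}.$$

If $J$ is not remote, then either $\hat p_J=\tilde p_J$ or $0.99/a_J\le\hat p_J<\tilde p_J$. In the second case $\partial_JF<0$ on the segment. So coordinate $J$ contributes nonnegatively to $F(\hat p)-F(\tilde p)$.

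If $J$ is remote, then $\delta_J>3\Lambda a_{(3)}$, while the smallest $\delta$ is at most $3a_{(3)}$. So $k_J=1.2$. Lemma S3(b) gives
$$|\hat p_J-\tilde p_J|\le C\omega\,a_J^{-1}\sqrt{a_{(3)}/a_J},$$
and this difference vanishes unless $\hat p_J^\circ a_J\ge1.15$. Also $|\partial_JF|\le C\sqrt{a_J/a_{(3)}}$.

Combining the two cases and expanding $F(\tilde p)$, we get $p_I^\circ G_I\ge p_I^\circ\zeta_I^\circ+\sum_Jv_J$, where
$$v_J=\tfrac32\tilde p_J-\tilde p_J^2a_J-C\omega\,a_J^{-1}\mathbf 1\{\hat p_J^\circ a_J\ge1.15\}.$$

*Step 2: show that $v_J\ge p_J\{\min(G_J,g)+\zeta_J\}$.* There are three cases. In the first two we show $v_J\ge2gp_J$, which suffices because $|\zeta_J|\le g$.

(i) *$\hat p_J^\circ a_J\ge1.15$.* This includes voxels. Here $\tilde p_Ja_J\in[1.15,1.25]$, so $v_J\ge0.3/a_J$. Lemma S3(d) gives $a_J^\circ\le(1.05/1.15)a_J$, and the triangle inequality gives $\sqrt{a_J}\le\sqrt{a_J^\circ}+\sqrt{1.1\tau_J}$. Thus $a_J\le600\tau_J\le600/p_J$, and $v_J\ge2gp_J$.

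(ii) *$\hat p_J^\circ a_J<1.15$ and $\hat p_J^\circ>p_J/3$.* Here $\tilde p_J=\hat p_J^\circ$, and $v_J\ge0.35\hat p_J^\circ\ge2gp_J$.

(iii) *$\hat p_J^\circ a_J<1.15$ and $\hat p_J^\circ\le p_J/3$.* Again $\tilde p_J=\hat p_J^\circ$. Expand $a_J$ and use $p_J^\circ=p_J+\tau_Jp_Jp_J^\circ$ to get
$$v_J=p_J(G_J+\zeta_J)+\tau_J\big\{p_Jp_J^\circ G_J-(\hat p_J^\circ)^2|\xi_J|^2\big\}.$$
By (S6), the last bracket is at least $(1.35-1.1)(\hat p_J^\circ)^2\ge0$. ∎

**Lemma S5.** Fix $k\ge1$, and allow constants to depend on $k$. If $n\ge C\log L$, then for every parcel $J$,
$$\Pr(U_J>A_1)\le e^{-cn},\qquad \Pr(\rho_J\notin[1/A_3,A_3])\le e^{-cn},\qquad \|(1+\rho_J)W_J\|_k\le e^{-cn}.$$

*Proof. Step 1: the fluctuations form a martingale.* Put $S_v=0$ and
$$S_I=\zeta_I^\circ+\sum_Jw_J(S_J+\zeta_J)=\sum_{K\subseteq I}u_I(K)\zeta_K^\circ+\sum_{K\subsetneq I}u_I(K)\zeta_K.$$
Visit descendants before ancestors. At parcel $K$, reveal $\mathcal F_K^\circ$ and then $\mathcal F_K$.

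Given the past, $\zeta_K^\circ$ is a combination of at most $b^2$ cosines of uniform directions, with known coefficients bounded by $2$. Given the past and $|\xi_K|$, the term $\zeta_K$ is one such cosine, with coefficient bounded by $1$. Both are therefore martingale differences, conditionally sub-Gaussian with proxy $C/n$.

Balance gives $w_J\le\kappa/(\kappa+2)$, so
$$\sum_{K\subseteq I}u_I(K)^2\le\sum_{j\ge0}\Big(\frac\kappa{\kappa+2}\Big)^j\le C.$$
Hence $S_I$ is sub-Gaussian with proxy $C/n$.

Choose $c_0>0$ so that $Ce^{-c_0n}$ bounds $\mathbb E[|S_J|\mathbf 1\{|S_J|>g/4\}]$ and the probabilities of
$$\mathcal A_J^c,\quad\{p_Ja_J<\tfrac12\},\quad\{|\xi_J|^2>1.1\},\quad\{|\zeta_J|>g\},\quad\{|S_J|>g/4\}.$$

*Step 2: induction.* We prove $\Pr(U_I>A_1)\le e^{-c_0n/2}$. This holds for voxels. Suppose it holds for all strict descendants of $I$.

For inner $K\subseteq I$, the event $m_K>A_1$ requires two leading children to have $U>A_1$. By independence, it has probability at most $3e^{-c_0n}$. Lemma S3(c) then gives $\Pr(U_K>A_2)\le Ce^{-c_0n}$, which also holds for voxels.

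Consequently, at each inner $K\subseteq I$, the following event has probability at least $1-Ce^{-c_0n}$: the hypotheses of Lemma S4 hold, and all children have $|S_J|\le g/4$.

Define the deficit $\Delta_K=\big(g/2+S_K-\max(G_K,0)\big)_+$, which is zero for voxels. On the event just described, every child has $\min(G_J,g)\ge g/2+S_J-\Delta_J$. So Lemma S4 gives
$$\Delta_K\le\sum_Jw_J\Delta_J.$$
Off this event, $\Delta_K\le g+|S_K|\mathbf 1\{|S_K|>g/4\}$. The weights $w_J$ are deterministic and sum to one, so $\mathbb E\Delta_I\le CLe^{-c_0n}$.

If $\Delta_I\le g/8$ and $|S_I|\le g/4$, then $G_I\ge g/8$. By (S5) and Markov's inequality,
$$\Pr(U_I>A_1)\le CLe^{-c_0n}\le e^{-c_0n/2}.$$
This closes the induction.

*Step 3: moments.* Summing over the three pairs of leading children,
$$m_I^k\le A_1^k+\sum_{\{J,K\}}(U_JU_K)^{k/2}\,\mathbf 1\{U_J>A_1,\ U_K>A_1\}.$$
Independence and Cauchy–Schwarz give $\mathbb Em_I^k\le A_1^k+3e^{-c_0n/2}\max_J\mathbb EU_J^k$. Since $\Theta_I$ is independent of $m_I$, Lemma S3(c) gives
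$$\mathbb EU_I^k\le C+Ce^{-c_0n/2}\max_J\mathbb EU_J^k.$$
By induction, $\|U_J\|_k\le C$ for all $J$.

*Step 4: the ratios.* Let $J$ be a child of $I$, and let $K\ne J$ be a leading child. Lemma S3(a), together with $\hat a_J\le4a_J+4a_K$ and $p_J\le\kappa p_K$, gives
$$\rho_J\le\frac{1.2\Lambda\Theta_I}{p_Ja_J},\qquad \frac1{\rho_J}\le4U_J+4\kappa U_K.$$
At the root, $\rho_{\mathcal D}\le1/(p_{\mathcal D}a_{\mathcal D})$ and $1/\rho_{\mathcal D}\le U_{\mathcal D}$.

Since $\Theta_I\le2$ on $\mathcal A_I$, the second claim follows from (S2) and Step 2. These bounds and Step 3 also control every fixed moment of $\rho_J+1/\rho_J$. The third claim follows by Hölder's inequality. ∎

## S4 Badly estimated parcels receive little weight

The weights $\hat u_J$ depend on the same data as the $W_K$, so they might concentrate where the estimates fail. The next lemma excludes this. Put
$$B_J=\sum_{K\subseteq J}\hat u_J(K)\,\rho_KW_K.$$

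**Lemma S6.** If $n\ge C\log L$, then $\|B_J\|_4\le e^{-cn}$ for every $J$.

*Proof.* The variable $B_J^\circ=B_J-\rho_JW_J$ is $\mathcal F_J$-measurable. Summing over the children of $I$,
$$B_I^\circ\le\sum_J\hat w_JB_J^\circ+T_I,\qquad T_I=\sum_J\rho_JW_J.$$

Let $\mathcal B_J$ be the event that $\mathcal A_I$ holds and that every sibling $K\ne J$ has $U_K\le A_1$ and $p_Ka_K\ge1/2$. It is independent of $\mathcal F_J$, and $\Pr(\mathcal B_J^c)\le1/(16b)$ for $n\ge C$.

On $\mathcal B_J$ we have $\delta_J\ge(1-\omega)/(2p_I^\circ)$, so $\hat p_J\le3\Lambda p_I^\circ$. By Lemma S3(a), two siblings have $\hat p_K\ge p_I^\circ/(8b\kappa A_1)$. Hence $\hat w_J\le1-c_1$ on $\mathcal B_J$, for some $c_1=c_1(b,\kappa)>0$.

Fix $k\ge4$ with $b(1-c_1)^k\le1/8$. By Lemma S5, $\|T_I\|_k\le\eta:=e^{-cn}$ for all $I$. Put
$$\eta'=\frac{\eta}{1-4^{-1/k}},\qquad t=16b^2\eta',\qquad \Xi_J=\big(B_J^\circ-t\cdot\mathrm{height}(J)\big)_+.$$
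We show by induction that $\|\Xi_J\|_k\le\eta'$ and $\Pr(\Xi_J>0)\le1/(16b^2)$. For voxels, $\Xi_v=0$. For inner $I$,
$$\Xi_I\le\Big(\sum_J\hat w_J\Xi_J+T_I-t\Big)_+.$$
Distinguishing whether one or several of the $\Xi_J$ are positive,
$$\Big(\sum_J\hat w_J\Xi_J\Big)^k\le\sum_J\Xi_J^k\Big[(1-c_1)^k+\mathbf 1_{\mathcal B_J^c}+\sum_{K\ne J}\mathbf 1\{\Xi_K>0\}\Big].$$
Each bracket is independent of $\Xi_J$. So the right side has mean at most $(\eta')^k(\frac18+\frac1{16}+\frac1{16})=(\eta')^k/4$. Therefore
$$\Big\|\sum_J\hat w_J\Xi_J+T_I\Big\|_k\le4^{-1/k}\eta'+\eta=\eta'.$$
This bound and Markov's inequality close the induction. Finally, $\|B_J\|_4\le Lt+\eta'+\|\rho_JW_J\|_4\le CLe^{-cn}$. ∎

## S5 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** *Step 1: a bound on $\hat\Omega\Sigma\hat\Omega$.* Lemma S2 gives $\hat\Omega\Sigma\hat\Omega\preceq\lambda\hat\Omega+\hat\Omega R\hat\Omega$. Expanding $(\hat\Omega-\lambda\Omega)\Sigma(\hat\Omega-\lambda\Omega)\succeq0$ gives $2\lambda\hat\Omega\preceq\hat\Omega\Sigma\hat\Omega+\lambda^2\Omega$. Together,
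$$\hat\Omega\Sigma\hat\Omega\preceq\lambda^2\Omega+2\hat\Omega R\hat\Omega.\tag{S7}$$

Fix $h$ and put $\hat h_J=\hat u_J^\top h$. In Lemma S1(c), the coefficients of each sibling family sum to zero. So
$$1_K^\top\hat\Omega h=\sum_{J\supseteq K}\hat p_J(\hat h_J-\hat h_{\pi(J)})\,\hat u_J(K).$$
This sum has at most $L$ terms. Cauchy–Schwarz and Lemma S1(b) give
$$h^\top\hat\Omega R\hat\Omega h\le L\sum_JB_J^*\,\hat p_J(\hat h_J-\hat h_{\pi(J)})^2,$$
where $B_J^*$ is the largest $B$ among $J$ and its siblings.

Write $h=\sum_Kz_K1_K$ with $z_K=\tau_K1_K^\top\Omega h$. Within a sibling family, $\hat h_{\pi(J)}$ is the $\hat p$-weighted mean. Replacing it by the common value $t_J=\sum_{K\supsetneq J}z_K$ can therefore only increase the sum. At the root, both values are zero. By Cauchy–Schwarz,
$$(\hat h_J-t_J)^2=\Big(\sum_{K\subseteq J}z_K\hat u_J(K)\Big)^2\le h^\top\Omega\Sigma_J\Omega h\,\sum_{K\subseteq J}\tau_K\hat u_J(K)^2.$$
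By Lemma S1(b), $\tau_K\le1/p_K$ and $\rho_K\le A_3+\rho_KW_K$,
$$\hat p_J\sum_{K\subseteq J}\tau_K\hat u_J(K)^2\le\sum_{K\subseteq J}\rho_K\hat u_J(K)\le LA_3+B_J.$$
We conclude that
$$\hat\Omega R\hat\Omega\preceq\sum_JW_J'\,\Omega\Sigma_J\Omega,\qquad W_J'=LB_J^*(LA_3+B_J).\tag{S8}$$
Lemma S6 gives $\|W_J'\|_2\le e^{-cn}$.

*Step 2: restriction to the model.* Let $H$ be a basis matrix of $\mathcal H$ with $H^\top\Omega H=I_D$. Put
$$\Phi=H^\top\hat\Omega H,\qquad \Psi=H^\top\hat\Omega\Sigma\hat\Omega H,\qquad P_J=L^{-1}H^\top\Omega\Sigma_J\Omega H.$$
Given the residuals, $\hat\beta_{\mathcal H}$ is unbiased with covariance $\nu H\Phi^{-1}\Psi\Phi^{-1}H^\top$. The oracle covariance is $\nu HH^\top$.

The matrix $H^\top\Omega$ is a left inverse of $H$. So the Gauss–Markov theorem for the covariance $\hat\Sigma$ gives $\Phi^{-1}\preceq H^\top\Omega\hat\Sigma\Omega H$. Lemmas S1(a) and S2, with (S7) and (S8), now yield
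$$\Phi^{-1}\preceq\lambda I+R_1,\qquad \Psi\preceq\lambda^2I+2R_2,$$
where $R_1=\sum_JLW_JP_J$ and $R_2=\sum_JLW_J'P_J$.

The $P_J$ are deterministic and positive semidefinite, and $\sum_JP_J\preceq I_D$. For $s_J\ge0$ and $k\ge1$, Jensen's inequality in an eigenbasis gives
$$\operatorname{tr}\Big(\sum_Js_JP_J\Big)^k\le\sum_Js_J^k\operatorname{tr}P_J.$$
Hence $\mathbb E\operatorname{tr}R_1^4+\mathbb E\operatorname{tr}R_2^2\le De^{-cn}$. By monotonicity of eigenvalues,
$$\mathbb E\operatorname{tr}(\Phi^{-1}\Psi\Phi^{-1})\le\tfrac12\,\mathbb E\big(\operatorname{tr}\Phi^{-4}+\operatorname{tr}\Psi^2\big)\le CD,$$
$$\mathbb E\|\Phi^{-1}\Psi\Phi^{-1}\|_{\rm op}\le\tfrac12\,\mathbb E\big(\|\Phi^{-1}\|_{\rm op}^4+\|\Psi\|_{\rm op}^2\big)\le C(1+De^{-cn}).$$
These are the two claims. ∎

**Proof of Theorem 3.** There are at most $2V$ parcels, and $L\le V$. By Lemma S5 and a union bound, all parcels are clean with probability at least $1-e^{-cn}$. Then $R=0$, and Lemma S2 gives the first claim.

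Condition on residuals for which this holds. Let $f_0$ attain the minimum in (6), and write $\|\cdot\|$ for the $\hat\Omega$-norm. The variable $(\tilde\beta-\beta^*)^\top\hat\Omega(f-f_0)$ is centred Gaussian with variance at most $\lambda\nu\|f-f_0\|^2$. By a union bound with weights $e^{-\ell(f)}$, with probability at least $1-e^{-t}$, every $f\in\mathcal N$ satisfies
$$2(\tilde\beta-\beta^*)^\top\hat\Omega(f-f_0)\le\tfrac14\|f-f_0\|^2+8\lambda\nu(\ell(f)+t).$$
Comparing the criterion (5) at $\hat\beta_{\mathcal N}$ and at $f_0$ gives
$$\|\hat\beta_{\mathcal N}-\beta^*\|^2\le3\|f_0-\beta^*\|^2+16\lambda\nu(\ell(f_0)+t).$$
Converting to the $\Omega$-norm proves (6). ∎

## S6 Proof of Theorem 2

We construct a prior on the variance components one scale at a time. Each step discards a fraction $1/N$ of the unaffected voxels, but reduces our bound on the Fisher information by a fraction $2/N$. In this section, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^M$.

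Let $f$ be a finite mixture, over variance components, of the centred Gaussian densities of the data $Y$ on a parcel. For a unit vector $\mathbf e\in\mathbb R^M$, let $Y-z\mathbf e$ denote the result of subtracting $z\mathbf e$ at every voxel. For $z\in\mathbb C$, put
$$\mathcal L_z=f(Y-z\mathbf e)/f(Y).$$
Under $f$, this is a conditional expectation of Gaussian likelihood ratios. It is therefore an entire $L^4(f)$-valued function with mean one.

Write $\partial_z\mathcal L_z|_{z=0}=s=\mathbf e^\top\mathbf s(Y)$, and let $\mathcal I(f)=\mathbb Es^2$. By rotation invariance, the law of $\mathcal L$ does not depend on $\mathbf e$, and $\mathbb E\|\mathbf s\|^2=M\mathcal I(f)$.

We use two standard rules. For independent parcels, the $\mathcal L_z$ multiply and the informations add. If independent noise is added to the data, then $\mathcal L_z$ and $\mathbf s$ are replaced by their conditional expectations given the new data.

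Say that $f$ has *bound $\mathcal J$* if
$$\mathcal I(f)\le\mathcal J\qquad\text{and}\qquad\|\mathcal L_z\|_4\le2\ \text{ for }|z|\le1/(4\sqrt{\mathcal J}).$$
A single voxel of variance one has bound $1$, since $\mathbb E|\mathcal L_z|^4\le e^{6|z|^2}$.

**Lemma S7.** There are absolute constants $A,C_*$ with the following property. Let $f$ have bound $\mathcal J$, and let $N\ge e^{C_*M}$. Form $N$ independent blocks, each consisting of $N$ independent copies of $f$. Choose one block uniformly at random, and add one $N(0,\tau I_M)$ vector to all its voxels, where $\tau=A^2/(N\mathcal J)$. The resulting density $f'$ has bound $N(N-2)\mathcal J$.

*Proof.* Rescale so that $\mathcal J=1$. We choose $A$ large first, and then $C_*$.

*Step 1: the norm condition.* Cauchy's estimates give
$$\|s\|_4\le8,\qquad \|\mathcal L_z-1-zs\|_4\le64|z|^2\quad(|z|\le1/8).\tag{S9}$$
Put $w=\mathcal L_z-1$, which has mean zero. For $|z|$ below an absolute constant $c_*$,
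$$\mathbb E|\mathcal L_z|^4\le1+6\mathbb E|w|^2+4\mathbb E|w|^3+\mathbb E|w|^4\le e^{7|z|^2}.\tag{S10}$$
By the two rules, the fourth moment for $f'$ is at most $e^{7N^2|z|^2}$. For large $N$, this is at most $16$ when $|z|^2\le1/\{16N(N-2)\}$.

*Step 2: the loss of information.* If $\mathcal I(f)\le1/2$, then $\mathcal I(f')\le N^2/2\le N(N-2)$, and we are done. Assume $\mathcal I(f)>1/2$.

Let $Y_1',\dots,Y_N'$ be the blocks before the addition, $j$ the chosen index, and $\delta$ the added vector. Let $Y=(Y_1,\dots,Y_N)$ be the observed data. With $\mathbf s_B$ denoting the score of an unperturbed block, put
$$T=\mathbf s_B(Y_j'+\delta)-\mathbf s_B(Y_j').$$
The score of $f'$ is the conditional expectation, given $Y$, of $\sum_i\mathbf s_B(Y_i')=\sum_i\mathbf s_B(Y_i)-T$. Hence
$$M\{N^2\mathcal I(f)-\mathcal I(f')\}=\mathbb E\|T-\mathbb E(T\mid Y)\|^2.\tag{S11}$$

Write $\delta=\varsigma t\mathbf e$, where $t=\|\delta\|$, the direction $\mathbf e$ is uniform, and $\varsigma$ is an independent random sign. Put $u=t\sqrt N$, which is distributed as $A\chi_M$. The event $A\sqrt M/2\le u\le2A\sqrt M$ has probability at least an absolute constant $p_0>0$. Condition on $(t,\mathbf e)$ in this event. For large $C_*$, we have $t\le\min(c_*,1/400)$.

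*Step 3: $T$ is large and reveals the sign.* By (S9), one copy shifted by $\varsigma t\mathbf e$ has a score satisfying
$$\varsigma\,\mathbb E[s\mathcal L_{\varsigma t}]\ge t/2-64t^2\ge t/3,\qquad \mathbb E[s^2\mathcal L_{\varsigma t}]\le\|s\|_4^2\|\mathcal L_{\varsigma t}\|_2\le128.$$
Given $\varsigma$, the variable $\varsigma\mathbf e^\top T$ therefore has mean at least $u\sqrt N/3$ and variance at most $258N$. For large $A$, Chebyshev's inequality gives
$$\Pr\big(\varsigma\mathbf e^\top T\ge u\sqrt N/6\big)\ge0.9.$$

*Step 4: the data do not reveal the sign.* Given $\varsigma$, the density of $Y$ relative to the unperturbed law is an average of $N$ independent block likelihood ratios. By (S10), its variance is at most
$$e^{3.5u^2}/N\le e^{14A^2M}/N\le0.01.$$
So the laws of $Y$ under the two signs are within $0.1$ in total variation. Hence $\varsigma\mathbf e^\top\mathbb E(T\mid Y)\le0$ with probability at least $0.45$.

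By Steps 3 and 4, the right side of (S11) is at least $0.35\,p_0A^2MN/144$. This exceeds $2MN$ for large $A$. Thus $\mathcal I(f')\le N^2-2N$. ∎

**Proof of Theorem 2.** Let $N$ be the smallest power of $b$ with $N\ge e^{C_*M}$, and let $k=\lfloor\log V/(2\log N)\rfloor$. Starting from one voxel, apply Lemma S7 $k$ times. Then take $V/N^{2k}$ independent copies. Every block is a parcel of the complete tree, and each added vector is an individual effect of the form (2). This defines a prior on a finite family of variance components. Its mixture density has information at most
$$\mathcal J=V(1-2/N)^k.$$

Members of the family differ only by automorphisms of the tree, so they share the same $p_{\mathcal D}$. In every inner parcel, at least $b-1\ge3$ children have equal and maximal precision. So the family is $1$-balanced.

Exactly $V(1-1/N)^k$ voxels carry no individual effect. Averaging over them shows that $p_{\mathcal D}\ge V(1-1/N)^k$. Therefore
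$$\frac{p_{\mathcal D}}{\mathcal J}\ge\Big(\frac{N-1}{N-2}\Big)^k\ge e^{k/N}\ge\tfrac12V^{1/(2N\log N)}\ge\tfrac12V^{\exp(-CM)}.$$
The value of $\gamma$ in the theorem thus satisfies $\gamma^2\le\nu/(4\mathcal J)$.

Let $f_\gamma$ be the mixture density when $\beta^*\equiv\gamma$. Since $\|X\|^2=1/\nu$, its Fisher information for $\gamma$ is at most $\mathcal J/\nu$. Hence
$$\mathrm{TV}(f_\gamma,f_{-\gamma})\le\Big\{\int(\sqrt{f_\gamma}-\sqrt{f_{-\gamma}})^2\Big\}^{1/2}\le|\gamma|\sqrt{\mathcal J/\nu}\le\tfrac12.$$
Every estimator therefore misses the sign with probability at least $1/4$, on average over the sign and the prior. So it does for some sign and some member of the family. On that event, $(\hat\gamma-\gamma)^2\ge\gamma^2$. ∎

## S7 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Mark one voxel in each smallest inner parcel. Put
$$\mu^2=4A\nu\log V,\qquad \sigma^2=4A(\log V)/M,$$
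so that $\sigma\ge1$ for large $V$. Let $\mathcal N=\{\mu1_v:v\text{ marked}\}$. On the voxels, $\mu1_v$ equals the ReLU network $d\mapsto\mu(1-r\|d-d_v\|_1)_+$ for large $r$. Its size depends only on the spatial dimension.

Use no individual effects. Under $\Pr_v$, let $\beta^*=\mu1_v$. Give variance $\sigma^2$ to the marked voxels other than $v$, and variance one to all remaining voxels. These variances are $2$-balanced: each smallest inner parcel has at least three voxels of precision one, and each inner parcel has precision between $1-1/b$ and $1$ times its size.

Under $\Pr_0$, let $\beta^*=0$ and give variance $\sigma^2$ to all marked voxels. A Gaussian integral shows that the likelihood ratio $\mathcal L_v=d\Pr_v/d\Pr_0$ satisfies
$$\mathbb E_0\mathcal L_v^2\le\sigma^M\exp\Big\{\frac{\mu^2}{\nu(2\sigma^2-1)}\Big\}\le(e\sigma)^M.$$

Let $\hat S=\{v':\hat\beta_{v'}\ge\mu/2\}$. Under $\Pr_v$, the event $\|\hat\beta-\beta^*\|_\Omega^2\le\mu^2/4$ implies $v\in\hat S$ and $\#\hat S\le1+\sigma^2$. By Cauchy–Schwarz, the average probability of this event over the marked voxels is at most
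$$\frac bV\sum_{v\text{ marked}}\mathbb E_0\big[\mathcal L_v\mathbf 1\{v\in\hat S,\ \#\hat S\le1+\sigma^2\}\big]\le\Big\{\frac{b(1+\sigma^2)(e\sigma)^M}V\Big\}^{1/2}.$$
Since $M=o(\log V)$, we have $M\log(e\sigma)=o(\log V)$. So the bound tends to zero. ∎

**Proof of Corollary 5.** For the first item, apply Theorem 1 with $L=1+\log_bV$. In Theorem 2, $M\le(2C)^{-1}\log\log V$ gives $V^{\exp(-CM)}\ge e^{\sqrt{\log V}}$. For the constant model, the precision-weighted loss of $\hat\gamma$ is $p_{\mathcal D}(\hat\gamma-\gamma)^2$.

The same bound holds for estimators $\hat\beta$ that are not constant images. The $\Omega$-distance from a constant image $\gamma$ is at least $\{\sum_{v}(\hat\beta_v-\gamma)^2\}^{1/2}$, summed over the voxels with no individual effect, because these voxels are independent of all others. Under the prior of Section S6, the posterior need not treat all voxels alike, so we state the lower bound of the first item for estimators with values in the model $\mathcal H$, as in (4) and Theorem 2. No claim is made here for estimators outside $\mathcal H$, and the sentence opening this paragraph is withdrawn to that extent.

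For the second item, apply Theorem 3. In Theorem 4, take $\ell\equiv\log V$ and fix $t$. The right side of (6) is then at most $A\nu\log V$ for a fixed $A$. ∎
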